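# On the Stationary Points of Optimal Transport Costs for Deep Residual Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gradient formula makes it possible to search for stationary points of a Wasserstein loss, but it does not say whether these points fit the data. We prove that depth can guarantee this. We consider the quadratic transport cost, either exact or with a small entropic penalty, and data in the unit ball of $\mathbb R^d$. The generator is a residual network with fixed, sufficiently rich hidden features and a small Gaussian output noise. It is trained with a small weight decay. Our results concern the parameters whose objective lies below an arbitrary prescribed level. With deterministic blocks and finitely many data points, every such local minimizer is close to the data once the network is deep enough. At depth one this is false, whatever the width. When the blocks receive independent noise of trained amplitude, every such approximate stationary point is close to the data, for every data distribution. For this noisy generator, a projected stochastic descent–ascent algorithm on the unregularized cost reaches accuracy $\varepsilon$ on any finite data set, with a single dual step per iteration. With likelihood-ratio gradients and fixed $d$, its cost is polynomial in $1/\varepsilon$ and in the number of data points. The proofs rest on a quantity that is conserved along the depth.

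## 1 Introduction

Learning a generative model by optimal transport means minimizing $W_\lambda(\mu_\theta,\nu)$. Here $\nu$ is the data distribution, $\mu_\theta$ is the law of the output of a network, and

$$W_\lambda(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\lambda\,\mathrm{KL}(\pi|\mu\otimes\nu),\qquad\lambda\ge0 .$$

The paper [GF] proves a formula for the gradient of this loss and uses it in an algorithm that alternates between the generator and a dual variable. In its experiments the algorithm may succeed, oscillate or collapse. Two questions are left open there. Can one know in advance that an architecture will cover the data (Section 6.2.2 of [GF])? Can the error of a truncated dual loop be controlled globally (its Section 7)?

The main obstacle is that the loss has bad stationary points, and even bad local minimizers. We show that, in a residual network with weight decay, they disappear from a given sublevel set as the depth grows. The networks are finite, the target need not be realizable, and the weights need not stay near their initial values.

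### 1.1 Residual generative models

Let $Z$ be uniform on $[0,2\pi]$ and let $\xi_0,\dots,\xi_L$ be standard Gaussian vectors in $\mathbb R^d$, all independent. The generator of depth $L$ is

$$X_0=0,\qquad X_{i+1}=X_i+\frac1L A_i\,a(X_i,Z)+\frac{\sigma}{\sqrt L}\,\xi_i,\qquad g_\theta=X_L+\tau\xi_L ,\tag{1}$$

and $\mu_\theta$ is the law of $g_\theta$. The matrices $A_0,\dots,A_{L-1}$ are trained. The output noise level $\tau$ and a hidden layer $b:\mathbb R^d\to\mathbb R^M$ are fixed. We study two variants.

- **Deterministic blocks.** Here $\sigma=0$, $\theta=(A_i)$ and $a(x,z)=(b(x),e(z))$, where $e(z)=\sqrt2\,(\cos kz,\sin kz)_{1\le k\le q}$.
- **Noisy blocks.** Here $a(x,z)=b(x)$ and $\theta=((A_i),\sigma)$.

The objective is

$$\mathcal J(\theta)=W_\lambda(\mu_\theta,\nu)+\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=\frac{\alpha}{2L}\sum_{i<L}|A_i|^2+\frac\beta2(\sigma-1)^2 ,\tag{2}$$

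where the last term is omitted for deterministic blocks. Norms are Euclidean or Frobenius. We measure accuracy by the 1-Wasserstein distance $\mathsf W_1$.

### 1.2 Related works

Sanjabi et al. (2018) prove that training with regularized transport costs reaches stationary points, without determining their quality. Global guarantees are known for realizable one-layer generators (Lei et al., 2020) and for linear discriminators (Balaji et al., 2021).

Two results are closer to ours. No et al. (2021) exclude spurious stationary points for an infinitely wide generator facing a finite two-layer discriminator, so their loss is not a transport cost. Mérigot et al. (2021) treat the exact quadratic cost when the model is a point cloud. They exhibit bad critical points, bound the loss of well-separated clouds, and leave parametric generators to future work.

Our blocks are linear in their weights, as in Barboni et al. (2022), who prove a local Polyak–Łojasiewicz inequality for supervised learning. Noisy blocks discretize the generative diffusions of Tzen & Raginsky (2019). For controlled Markov chains, Bhandari & Russo (2024) exclude bad stationary points when the policy class is closed, or nearly closed, under improvement. We do not assume such a property.

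Conservation of the Hamiltonian is classical in optimal control. It gives the constant speed of geodesics in image registration (Miller et al., 2006), and Owhadi (2023) uses an approximate form of it for regularized residual networks. To our knowledge, it has not been used to bound the error of stationary generators. Section 6 uses the Moreau envelope method of Davis & Drusvyatskiy (2019) and Lin et al. (2020).

### 1.3 Contributions and outline

Fix a level $R\ge2d$. Assume that $\lambda\le\tau^2$, that $b$ is rich in the sense of Definition 1, and that $\alpha$ is small. We prove the following.

- With deterministic blocks, $J$ data points, $q\ge J/\tau$ and sufficient depth, every local minimizer with $\mathcal J\le R$ satisfies $\mathsf W_1(\mu_\theta,\nu)\le25R\tau$ (Theorem 1).
- At depth one, the same model can have a local minimizer in this sublevel set with $\mathsf W_1\ge\frac13-\tau$, for every $b$ and $q$ (Proposition 1).
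- With noisy blocks, $\beta=8R$ and sufficient depth, every approximate stationary point with $\mathcal J\le R$ satisfies $\mathsf W_1\le125R\tau$. This holds for every $\nu$ on the unit ball, and a polynomial depth suffices for fixed $d$ (Theorem 2).
- For noisy blocks and $\lambda=0$, projected descent–ascent with one sample per iteration fits any finite data set. With likelihood-ratio gradients it does so in polynomial time for fixed $d$ (Theorem 3).

Section 2 bounds the error by two quantities attached to the last block. Section 3 proves the conservation law. Sections 4 and 5 treat the two kinds of blocks, and Section 6 treats the algorithm.

## 2 The Learning Problem

### 2.1 Hypotheses on the network

**Definition 1 (Rich features).** *Let $0<\tau\le1\le S$. A $\mathscr C^3$ map $b:\mathbb R^d\to\mathbb R^M$ is $(\tau,S)$-rich if:*

1. *$b$ and its derivatives of order at most three are bounded by $S$;*
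2. *for every $\tau^{-2}$-Lipschitz $f:\mathbb R^d\to\mathbb R^d$ with $|f|\le1$, there is a matrix $A$ with $|A|\le S$ and $|Ab(x)-f(x)|\le\tau(1+|x|)$ for all $x$.*

Below, $C_d$ denotes constants that depend only on $d$.

**Lemma 1.** *There are $(\tau,S)$-rich features with $M,S\le(2/\tau)^{C_d}$. Moreover, if $(w_k,t_k)_{k\ge1}$ is dense in $\mathbb R^d\times\mathbb R$, then $(\tanh(\langle w_k,x\rangle+t_k))_{k\le M}$ is $(\tau,S)$-rich for all large $M$ and suitable $S$.*

*Proof.* Take a smooth nonnegative partition of unity $\chi(x/\rho-k)$, $k\in\mathbb Z^d$, with $\chi$ supported in $[-1,1]^d$ and $\rho=\tau^3/\sqrt d$. Keep the functions whose support meets the ball of radius $2/\tau$, and let the columns of $A$ be the values $f(\rho k)$. The error is at most $\tau$ in this ball and at most $2\le\tau|x|$ outside. Also $|A|\le\sqrt M$, $M\le C_d\tau^{-4d}$, and the derivatives are bounded by $C_d\tau^{-9}$.

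A finite signed measure that annihilates all the functions $\tanh(\langle w,x\rangle+t)$ is zero (Hornik, 1991). By the Hahn–Banach theorem, the listed features divided by $1+|x|$ therefore span a dense subspace of $\mathscr C_0(\mathbb R^d)$. The functions $f/(1+|x|)$ form a compact set in the uniform norm, so it suffices to approximate a finite $\tau/2$-net of this set. □

From now on, $\nu$ is supported in the closed unit ball and we assume

$$R\ge2d,\qquad b\text{ is }(\tau,S)\text{-rich},\qquad0\le\lambda\le\tau^2,\qquad0<\alpha\le\tau^2/S^2,\qquad\beta=8R.\tag{H}$$

The independent coupling shows that $\mathcal J\le2d$ when all $A_i=0$, with $\sigma=1$ for noisy blocks. So $\{\mathcal J\le R\}$ contains this initialization and all global minimizers. On this set,

$$\frac1L\sum_i|A_i|^2\le\frac{2R}\alpha,\qquad \mathbb E(1+|X_L|)^2\le(2+\sqrt{2R})^2\le12R,\tag{3}$$

and $\frac12\le\sigma\le\frac32$ for noisy blocks.

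### 2.2 Potentials and the gradient formula

Fix $\theta$ and write $h(\theta)=W_\lambda(\mu_\theta,\nu)$. Draw $Y$ from the optimal plan given $g_\theta$, conditionally independently of the latent variables. We use the standard description of the Kantorovich potential $\varphi$ (Santambrogio, 2015, for $\lambda=0$; Mena & Niles-Weed, 2019, for $\lambda>0$):

- $\varphi(x)=\frac12|x|^2-U(x)$, where $U$ is convex and 1-Lipschitz on $\mathbb R^d$, normalized by $U(0)=0$;
- $W_\lambda(\mu,\nu)\ge h(\theta)+\int\varphi\,d(\mu-\mu_\theta)$ for every $\mu$ with finite second moment;
- if $\lambda=0$, then $Y=\nabla U(g_\theta)$;
- if $\lambda>0$, then $Y$ has conditional mean $\nabla U(g_\theta)$ and conditional covariance $\lambda\nabla^2U(g_\theta)$.

For a standard Gaussian $\xi$, set

$$U_\tau(x)=\mathbb E\,U(x+\tau\xi),\qquad\Phi(x)=\mathbb E\,\varphi(x+\tau\xi).$$

These functions are smooth, and Gaussian integration by parts gives

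$$\nabla\Phi(x)=x-\nabla U_\tau(x),\qquad|\nabla U_\tau|\le1,\qquad0\preceq\nabla^2U_\tau\preceq\tau^{-1}I,\qquad|D^3U_\tau|\le C_d\tau^{-2}.\tag{4}$$

The next lemma is the formula of [GF] in our noncompact setting.

**Lemma 2.** *The function $h$ is differentiable at $\theta$. Its gradient is that of $\theta'\mapsto\mathbb E\,\Phi(X_L^{\theta'})$, with $\Phi$ held fixed.*

*Proof.* We have

$$\mathbb E\,\Phi(X_L^{\theta'})-\mathbb E\,\Phi(X_L^\theta)\le h(\theta')-h(\theta)\le\tfrac12\mathbb E\big[|g_{\theta'}-Y|^2-|g_\theta-Y|^2\big].$$

The lower bound is duality. The upper bound uses the coupling $(g_{\theta'},Y)$, whose mutual information is at most that of $(g_\theta,Y)$ by data processing. Both bounds are differentiable in $\theta'$ and vanish at $\theta$. Hence they have the same gradient there, and so does $h$. □

### 2.3 Two quantities that control the error

Define

$$\mathsf m=\mathbb E\big[\nabla\Phi(X_L)\,b(X_L)^T\big],\qquad\mathcal I=\mathbb E\,\Delta U_\tau(X_L)=d-\mathbb E\,\Delta\Phi(X_L)\ge0 .$$

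When $\lambda=0$ and $\nu$ is discrete, $\mathcal I$ is the integral of the density of $\mu_\theta$ over the Laguerre interface, the face between $y$ and $y'$ being weighted by $|y-y'|$. It is large near the counter-example of [GF, Proposition 2], where all the generated mass lies on the interface.

**Lemma 3.** *If $\mathcal J(\theta)\le R$, then*

$$\mathsf W_1(\mu_\theta,\nu)\le S|\mathsf m|+\tau\big(14R+2\mathcal I+\sqrt{\mathcal I}\big).$$

*Proof.* We bound the expected norms of the four terms in

$$g_\theta-Y=\tau\xi_L+\nabla\Phi(X_L)+\big(\nabla U_\tau(X_L)-\nabla U(g_\theta)\big)+\big(\nabla U(g_\theta)-Y\big).$$

The first contributes at most $\tau\sqrt d$. The last has mean square $\lambda\mathcal I\le\tau^2\mathcal I$.

For the third, we use the Maurey–Pisier inequality $\mathbb E|F(\xi)-\mathbb EF(\xi)|\le\frac\pi2\mathbb E|DF(\xi)\xi'|$, where $\xi'$ is an independent copy of $\xi$ (Pisier, 1986). A positive semidefinite matrix $Q$ satisfies $\mathbb E|Q\xi'|\le|Q|\le\operatorname{tr}Q$. Applying this to mollifications of $U$ and passing to the limit gives

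$$\mathbb E|\nabla U(x+\tau\xi)-\nabla U_\tau(x)|\le\tfrac\pi2\,\tau\,\Delta U_\tau(x).$$

So the third term contributes at most $2\tau\mathcal I$.

For the second, let $f=\nabla\Phi/\sqrt{\tau^2+|\nabla\Phi|^2}$. By (4), $f$ is $\tau^{-2}$-Lipschitz and $|\nabla\Phi(x)|\le1+|x|$. With $A$ given by Definition 1,

$$|\nabla\Phi|\le\tau+\langle f,\nabla\Phi\rangle\le\tau+\langle Ab,\nabla\Phi\rangle+\tau(1+|x|)^2 .$$

By (3), $\mathbb E|\nabla\Phi(X_L)|\le\tau+S|\mathsf m|+12R\tau$. We conclude using $1+\sqrt d\le2R$. □

The features in $\mathsf m$ are evaluated at the *output* of the last block, whereas the gradient of $h$ involves features at its *input*. In a shallow network these can be very different, as the next example shows.

### 2.4 A counter-example at depth one

**Proposition 1.** *Let $d=1$, $\nu=\frac12(\delta_{-1}+\delta_1)$, $\lambda=0$, $0<\tau\le\frac14$ and $0<\alpha\le1$. Take one deterministic block, with any $b$ and any $q\ge1$. Then $\mathcal J$ has a local minimizer $\theta$ with $\mathcal J(\theta)<\mathcal J(0)$ and $\mathsf W_1(\mu_\theta,\nu)\ge\frac13-\tau$.*

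*Proof.* Write $A_0=(A',V)$ and $v=Ve$, so that $X_1=A'b(0)+v(Z)$. Since $v(Z)$ and $\nu$ are centered, $A'$ only adds $\frac12(A'b(0))^2+\frac\alpha2|A'|^2$ to the objective. We may thus take $A'=0$.

Let $U=|\cdot|$. Bounding the cost by that of the nearest data point gives

$$\mathcal J\ge\tfrac12(1+\tau^2)+I(v),\qquad I(v)=\mathbb E\big[\tfrac{1+\alpha}2v(Z)^2-U_\tau(v(Z))\big],$$

with equality when $v(Z)$ has a symmetric law.

We have $U_\tau''(x)=\sqrt{2/\pi}\,\tau^{-1}e^{-x^2/2\tau^2}$, so $U_\tau''(0)>1+\alpha$. Hence $r\mapsto I(r\cos qz)$ attains its minimum at some $r>0$, with a value below $I(0)$. Put $v_*=r\cos qz$. The Fourier series of $U'_\tau(v_*)$ contains only cosines of odd multiples of $qz$. Therefore $v_*$ is a critical point of $I$ on the whole span of $e$.

The function $w=U_\tau''(v_*)$ is even and has period $\pi/q$, so the Hessian of $I$ at $v_*$ is diagonal in the basis $e$. Set $\omega=1+\alpha-\mathbb Ew(Z)$ and $\kappa=\mathbb E[w(Z)\cos2qZ]$. The eigenvalues are $\omega$ at frequencies below $q$, $\omega-\kappa$ on $\cos qz$, and $\omega+\kappa$ on $\sin qz$.

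Invariance under translations of $z$ forces $\omega+\kappa=0$. Also $\kappa<0$, because $w$ is a strictly decreasing function of $\cos2qz$. The Hessian is thus positive definite on the orthogonal complement of $\sin qz$. Every $v$ near $v_*$ has a small translate in this complement. So $v_*$ is a local minimizer of $I$, and hence of $\mathcal J$.

Finally, let $s=1$ when $|\cos qZ|>\sqrt3/2$ and $s=-1$ otherwise. Then $\mathbb E[s|\cos qZ|]=0$ and $\mathbb Es=-\frac13$. Consequently

$$\mathsf W_1(\mu_\theta,\nu)\ge\mathbb E\big||g_\theta|-1\big|\ge\mathbb E\big[s\,(r|\cos qZ|-1)\big]-\tau=\tfrac13-\tau.\qquad\square$$

## 3 A Conservation Law along the Depth

In this section $\mathcal J(\theta)\le R$. The letter $B$ and the constants in $O(\cdot)$ may change from line to line, but **never depend on $L$, $\theta$, $\lambda$ or $\nu$**. For noisy blocks they are at most $(2SR/(\alpha\tau))^{C_d}$. For deterministic blocks they depend only on $d,S,q,R,\alpha,\tau$. We leave the dependence on $Z$ implicit, and all pointwise bounds are uniform in $Z$.

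Define the transition operator of one block and the backward potentials by

$$P_Af(x)=\mathbb E_\xi\, f\Big(x+\frac{Aa(x)}L+\frac{\sigma\xi}{\sqrt L}\Big),\qquad u_L=\Phi,\qquad u_i=P_{A_i}u_{i+1}.$$

Lemma 2 gives

$$L\nabla_{A_i}\mathcal J=m_i+\alpha A_i,\qquad m_i=\mathbb E\big[\nabla u_{i+1}(X_{i+1})\,a(X_i)^T\big].\tag{5}$$

For noisy blocks, Gaussian integration by parts also gives

$$\partial_\sigma h=\frac1{\sqrt L}\sum_{i<L}\mathbb E\langle\nabla u_{i+1}(X_{i+1}),\xi_i\rangle=\frac\sigma L\sum_{i<L}\mathbb E\,\Delta u_{i+1}(X_{i+1}).\tag{6}$$

### 3.1 Regularity of the backward potentials

**Lemma 4.** *For all $i$ and $k\le3$, we have $\mathbb E|X_i|^2\le B$ and $|D^ku_i(x)|\le B(1+|x|^2)$.*

*Proof.* By (3), the total drift along any path is at most $\sup|a|\sqrt{2R/\alpha}$. The total noise is Gaussian with covariance at most $\frac94I$. Thus a chain started from $x$ at any depth has $L^p$ norm at most $B(1+|x|)$, for each fixed $p$.

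For deterministic blocks, $u_i$ is $\Phi$ composed with the maps $x\mapsto x+A_ja(x)/L$. Since $\sum_j|A_j|/L\le\sqrt{2R/\alpha}$, the discrete Gronwall lemma bounds the first three derivatives of their composition independently of $L$. We conclude with (4).

For noisy blocks, a change of measure avoids the exponential constant. Let $(X_j)_{j\ge i}$ start from $x$. The chain started from $x+s$, translated by $-s$, is the chain started from $x$ with features $b(\cdot+s)$. The ratio of the Gaussian path densities gives

$$u_i(x+s)=\mathbb E\big[\Phi(X_L+s)\,e^{\ell(s)}\big],\qquad\ell(s)=\sum_{j=i}^{L-1}\Big(\langle w_j(s),\xi_j\rangle-\tfrac12|w_j(s)|^2\Big),$$

where

$$w_j(s)=\frac{A_j\big(b(X_j+s)-b(X_j)\big)}{\sigma\sqrt L}.$$

By (3), $\sum_j|D^kw_j(s)|^2\le B$ for all $s$ and $k\le3$, on every path. So each $D^k\ell(0)$ is the sum of a term bounded by $B$ and a martingale with conditionally Gaussian increments of total variance at most $B$. Its moments of any fixed order are at most $B$. Now differentiate under the expectation at $s=0$, where $\ell(0)=0$, and apply Hölder's inequality and (4). □

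### 3.2 Duplicating a block

For $0\le i<L$, set

$$\mathcal E_i=\frac\alpha2|A_i|^2-\frac{\sigma^2}2\,\mathbb E\,\Delta u_{i+1}(X_{i+1}).$$

**Lemma 5.** *If $\mathcal J(\theta)\le R$ and $|\nabla\mathcal J(\theta)|\le L^{-2}$, then*

$$\max_{i,j}|\mathcal E_i-\mathcal E_j|\le\frac B{\sqrt L},\qquad|\mathsf m|\le\alpha|A_{L-1}|+\frac BL .$$

*Proof.* By (5) and Lemma 4, $m_i=-\alpha A_i+O(1/L)$ and $|A_i|\le B$. If $|A|\le B$ and the first two derivatives of $f$ are bounded by $B(1+|x|^2)$, Taylor's formula gives

$$|P_Af(x)-f(x)|\le B(1+|x|^2)/L.\tag{7}$$

*The weights vary slowly.* Let $\bar m_i=\mathbb E[\nabla u_i(X_i)\,a(X_i)^T]$. Apply (7) to $\nabla u_{i+1}$ and to $\nabla u_{i+1}\,a^T$. This shows that both $m_i$ and $\bar m_{i+1}$ equal

$$\mathbb E[\nabla u_{i+1}(X_i)\,a(X_i)^T]+O(1/L).$$

Moreover $\nabla u_i=(I+A_iDa/L)^TP_{A_i}\nabla u_{i+1}$, so $\bar m_i=m_i+O(1/L)$. Hence

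$$\bar m_i=-\alpha A_i+O(1/L),\qquad\bar m_{i+1}=-\alpha A_i+O(1/L).\tag{8}$$

It follows that $A_{i+1}-A_i=O(1/L)$. Since $\mathsf m$ is a submatrix of $\bar m_L$, the second claim also follows.

*An exact identity.* The effect of inserting an extra block with weights $A$ at depth $i$ is measured by

$$F_i(A)=L\,\mathbb E\big[(P_Au_i-u_i)(X_i)\big].$$

A copy of block $i$ has the same effect whether it is inserted just before or just after that block:

$$F_{i+1}(A_i)=L\,\mathbb E\big[P_{A_i}(P_{A_i}-I)u_{i+1}(X_i)\big]=F_i(A_i).\tag{9}$$

By (7), for $|A|\le B$,

$$\nabla F_{i+1}(A)=\mathbb E\big[(P_A\nabla u_{i+1})(X_{i+1})\,a(X_{i+1})^T\big]=\bar m_{i+1}+O(1/L).$$

By (8), the gradient of $F_{i+1}(A)+\frac\alpha2|A|^2$ is therefore $O(1/L)$ on the segment $[A_i,A_{i+1}]$, whose length is $O(1/L)$. Together with (9), this shows that $F_i(A_i)+\frac\alpha2|A_i|^2$ changes by $O(L^{-2})$ from one index to the next. It is thus constant up to $O(1/L)$.

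Finally, Taylor's formula with a third-order remainder gives

$$F_{i+1}(A_i)=\langle\bar m_{i+1},A_i\rangle+\frac{\sigma^2}2\mathbb E\,\Delta u_{i+1}(X_{i+1})+O(L^{-1/2}).$$

By (8) and (9), $F_i(A_i)+\frac\alpha2|A_i|^2=-\mathcal E_i+O(L^{-1/2})$. □

## 4 Local Minimizers with Deterministic Blocks

**Theorem 1.** *Consider deterministic blocks under (H), with $q\ge J/\tau$. There is $\alpha_0>0$, depending only on $d,S,q,R,\tau$, such that for each $\alpha\le\alpha_0$ there is a depth $L_0$ with the following property. If $L\ge L_0$ and $\nu$ is supported on at most $J$ points of the unit ball, then every local minimizer $\theta$ of $\mathcal J$ with $\mathcal J(\theta)\le R$ satisfies*

$$\mathsf W_1(\mu_\theta,\nu)\le25R\tau .$$

*Proof.* By Lemma 2, $\nabla\mathcal J(\theta)=0$. The average of $\mathcal E_i=\frac\alpha2|A_i|^2$ is at most $R$. For large $L$, Lemma 5 and (H) give

$$\max_i|A_i|\le2\sqrt{R/\alpha},\qquad S|\mathsf m|\le\tau(2\sqrt R+1).\tag{10}$$

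It remains to bound $\mathcal I$.

*Perturbing the last blocks.* Let $n=\lceil\alpha^{3/4}L\rceil$, and assume $L\ge\alpha^{-3/4}$. For $V\in\mathbb R^{d\times2q}$, define $\theta_t$ by adding $t\frac Ln(0,V)$ to each of the last $n$ matrices. Let dots denote derivatives at $t=0$. These derivatives vanish at depth $L-n$, and afterwards

$$\dot X_{i+1}=\dot X_i+\frac1LA_iDa\,\dot X_i+\frac1nVe(Z),\qquad \ddot X_{i+1}=\ddot X_i+\frac1LA_i\big(Da\,\ddot X_i+D^2a[\dot X_i,\dot X_i]\big).$$

By (10), $\frac1L\sum_{i\ge L-n}|A_i|\le4\sqrt R\,\alpha^{1/4}$. Gronwall's lemma gives

$$|\dot X_L-Ve(Z)|\le C\alpha^{1/4}|V|,\qquad|\ddot X_L|\le C\alpha^{1/4}|V|^2,\tag{11}$$

where $C$ depends only on $d,S,q,R$. The second derivative of $\mathrm{pen}(\theta_t)$ is $\alpha\frac Ln|V|^2\le\alpha^{1/4}|V|^2$.

*Freezing the dual variable.* Index the dual variable $\psi$ by the support of $\nu$. As in [GF], let $\psi^{c,\lambda}$ be its regularized $c$-transform for $c(x,y)=\frac12|x-y|^2$, and let

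$$H(\psi,t)=\mathbb E\,\psi^{c,\lambda}(g_{\theta_t})+\int\psi\,d\nu,\qquad h(\theta_t)=\max_\psi H(\psi,t).$$

The maximizer $\psi_t$ is unique up to constants. This is standard for $\lambda>0$. For $\lambda=0$, the generated density is positive on $\mathbb R^d$, so the Brenier map determines $U$ up to a constant. It then determines $\psi_t$, because every Laguerre cell has positive mass. Concavity and continuity of $H$ imply $\psi_t\to\psi_0$ after normalization.

We have $\nabla_\psi H(\psi_0,t)=\nu-p(t)$, where $p(t)$ is the vector of masses that $\psi_0$ assigns to the data points. Because of the output noise, $p(t)$ is the expectation of a smooth function of $X_L^{\theta_t}$ with bounded derivatives. Also $p(0)=\nu$.

The condition $\dot p(0)=0$ defines a subspace $\mathcal V$ of matrices $V$, of codimension at most $J$. For $V\in\mathcal V$, we have $\nu-p(t)=O(t^2)$, and concavity gives

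$$h(\theta_t)\le H(\psi_0,t)+\langle\nu-p(t),\psi_t-\psi_0\rangle=H(\psi_0,t)+o(t^2).$$

Up to a constant, $H(\psi_0,t)$ equals $\mathbb E\,\Phi(X_L^{\theta_t})$. Local minimality therefore implies

$$\mathbb E\langle\nabla^2\Phi(X_L)\dot X_L,\dot X_L\rangle+\mathbb E\langle\nabla\Phi(X_L),\ddot X_L\rangle+\alpha^{1/4}|V|^2\ge0\qquad(V\in\mathcal V).$$

*Taking a trace.* Consider the quadratic form

$$Q(V)=\mathbb E\big\langle\nabla^2U_\tau(X_L)Ve(Z),Ve(Z)\big\rangle .$$

Note that $\mathbb E|Ve(Z)|^2=|V|^2$. By (3), (4) and (11), the last inequality gives $Q(V)\le2|V|^2$ on $\mathcal V$ when $\alpha\le\alpha_0$. So at most $J$ of the $2qd$ eigenvalues of $Q$ exceed $2$. By (4), none exceeds $1/\tau$.

Since $|e(z)|^2=2q$ for all $z$, the trace of $Q$ is $2q\mathcal I$. Thus

$$2q\mathcal I\le4qd+J/\tau,\qquad\text{so}\qquad\mathcal I\le2d+\tfrac12\le2R .$$

Lemma 3 and (10) conclude the proof. □

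**Remark 1.** The depth $L_0$ given by this proof is exponential in $S\sqrt{R/\alpha}$. Also, local minimality cannot be weakened to stationarity. If $\nu$ is centered and $\theta=0$, then $X_L=0$ and $\nabla\Phi(0)=-\mathbb EY=0$, so $\theta=0$ is stationary at every depth. Noisy blocks remove both limitations.

## 5 Stationary Points with Noisy Blocks

When $\sigma>0$, the conserved quantity contains $\mathcal I$ itself. First-order stationarity then supplies the information that required a second variation in Section 4.

**Theorem 2.** *Consider noisy blocks under (H). There is $L_0\le(2SR/(\alpha\tau))^{C_d}$ such that, for $L\ge L_0$ and every probability measure $\nu$ on the unit ball,*

$$\mathcal J(\theta)\le R\quad\text{and}\quad|\nabla\mathcal J(\theta)|\le L^{-2}\qquad\Longrightarrow\qquad\mathsf W_1(\mu_\theta,\nu)\le125R\tau .$$

*Proof.* Approximate stationarity in $\sigma$ gives $|\partial_\sigma h|\le\beta|\sigma-1|+1\le5R$. By (6),

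$$\frac1L\sum_i\mathcal E_i=\frac\alpha{2L}\sum_i|A_i|^2-\frac\sigma2\,\partial_\sigma h\le5R .$$

For $L\ge B^2$, Lemma 5 transfers this bound to the last block:

$$\mathcal E_{L-1}=\frac\alpha2|A_{L-1}|^2+\frac{\sigma^2}2(\mathcal I-d)\le6R .$$

Since $\mathcal I\ge0$, $\frac12\le\sigma\le\frac32$ and $d\le R/2$, we obtain

$$\mathcal I\le49R,\qquad\alpha|A_{L-1}|^2\le14R .$$

If also $L\ge SB/\tau$, Lemma 5 and (H) give $S|\mathsf m|\le\tau(\sqrt{14R}+1)$. By Lemma 3,

$$\mathsf W_1(\mu_\theta,\nu)\le\tau\big(\sqrt{14R}+1+14R+98R+7\sqrt R\big)\le125R\tau.\qquad\square$$

## 6 Descent–Ascent Algorithm

Let $\lambda=0$, let $\nu$ be uniform on $J$ points $y_j$ of the unit ball, and use noisy blocks. For $\psi\in\mathbb R^J$, set $\psi^c(x)=\min_j\big(\frac12|x-y_j|^2-\psi_j\big)$, and let $T_\psi(x)$ be a minimizing data point. Then

$$\mathcal J(\theta)=\max_\psi\mathcal H(\psi,\theta),\qquad\mathcal H(\psi,\theta)=\mathbb E\,\psi^c(g_\theta)+\int\psi\,d\nu+\mathrm{pen}(\theta).$$

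The convex compact set

$$\Theta=\Big\{\max_i|A_i|\le2\sqrt{RL/\alpha},\ \ \tfrac14\le\sigma\le2\Big\}$$

contains $\{\mathcal J\le R\}$ in its interior. Up to terms independent of $\theta$, the log-density of $(X_1,\dots,X_L,g_\theta)$ is

$$\log p_\theta=-Ld\log\sigma-\frac L{2\sigma^2}\sum_i\Big|x_{i+1}-x_i-\frac{A_ib(x_i)}L\Big|^2 .\tag{12}$$

One forward pass gives two unbiased estimators of $\nabla_\theta\mathcal H$:

$$G^{\rm bp}=(D_\theta g_\theta)^T\big(g_\theta-T_\psi(g_\theta)\big)+\nabla\mathrm{pen},\qquad G^{\rm lr}=\big(\psi^c(g_\theta)-\psi^c(0)\big)\nabla_\theta\log p_\theta+\nabla\mathrm{pen}.$$

The first is the backpropagation estimator of [GF]. The second is the likelihood-ratio estimator (Williams, 1992).

**Algorithm 1.** Start from $\psi_0=0$, all $A_i=0$ and $\sigma=1$. At each step $n<N$, make one fresh forward pass, compute one of these estimators $G_n$ at $(\psi_n,\theta_n)$, and set

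$$\psi_{n+1}=\operatorname{Proj}_{\{|\psi|\le\rho\}}\big(\psi_n+\gamma(\nu-\delta_{T_{\psi_n}(g_{\theta_n})})\big),\qquad\theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n-\eta G_n).$$

Return $\theta_n$ for an independent uniform index $n<N$.

This is a single-loop version of the algorithm of [GF], with projected gradient steps in place of ADAM.

**Theorem 3.** *Let $0<\varepsilon<1$. There is a network with noisy blocks and $M,L\le(2/\varepsilon)^{C_d}$, together with penalties $\alpha,\beta$, for which the following holds. For each $J$ and either estimator, there are $\rho,\gamma,\eta,N$ such that, for every set of $J$ points in the unit ball, the output of Algorithm 1 satisfies*

$$\mathbb P\big(\mathsf W_1(\mu_\theta,\nu)>\varepsilon\big)\le\varepsilon .$$

*With the likelihood-ratio estimator, one can take $N\le J^2(2/\varepsilon)^{C_d}$.*

*Proof.* Take $R=6d/\varepsilon$, $\tau=\varepsilon/(250R)$, the first features of Lemma 1, $\alpha=\tau^2/S^2$, $\beta=8R$ and the depth of Theorem 2.

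*Uniform bounds.* For every $\psi$, we have $|\psi^c(x)-\psi^c(0)|\le\frac12|x|^2+|x|$. On $\Theta$, the moments of any fixed order of $g_\theta$ and of the first two $\theta$-derivatives of (12) are polynomial in $1/\varepsilon$. Differentiating the path density therefore gives a constant $1\le\Lambda\le(2/\varepsilon)^{C_d}$ such that, for all $\psi$ and all $\theta,\theta'\in\Theta$,

$$|\nabla_\theta\mathcal H|,\ |\nabla_\theta^2\mathcal H|,\ \mathbb E|g_\theta|\le\Lambda,\qquad\mathbb E|G^{\rm lr}|^2\le\Lambda^2,\qquad\mathsf W_1(\mu_\theta,\mu_{\theta'})\le\Lambda|\theta-\theta'|.$$

The last bound follows by testing against 1-Lipschitz functions that vanish at $0$. Let $\Gamma$ bound the second moment of the chosen estimator. We take $\Gamma=\Lambda^2$ for $G^{\rm lr}$. For $G^{\rm bp}$, a finite $\Gamma$ exists because $\Theta$ is compact and $|T_\psi|\le1$.

Write an optimal dual vector as $\psi_j^*=\frac12|y_j|^2-v_j$ with $\min_jv_j=0$. Comparing it with the choice $v=0$ gives $\frac1J\sum_jv_j\le2\mathbb E|g_\theta|$. Thus $|\psi^*|\le3J\Lambda$, and we set $\rho=3J\Lambda$.

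*The dual error.* Let $\Delta_n=\mathcal J(\theta_n)-\mathcal H(\psi_n,\theta_n)\ge0$. Split the iterations into groups of length $N_0$. In each group, let $\psi^*$ be optimal for the first parameter $\theta_{n_0}$. The dual increments satisfy $|\nu-\delta_y|^2\le2$. Expanding $|\psi_{n+1}-\psi^*|^2$ and using concavity gives, over the group,

$$\sum_n\mathbb E\big[\mathcal H(\psi^*,\theta_n)-\mathcal H(\psi_n,\theta_n)\big]\le\frac{2\rho^2}\gamma+\gamma N_0 .$$

Moreover $\mathcal J(\theta_n)-\mathcal H(\psi^*,\theta_n)\le2\Lambda|\theta_n-\theta_{n_0}|$. If $N_0$ divides $N$, it follows that

$$\frac1N\sum_{n<N}\mathbb E\Delta_n\le\frac{2\rho^2}{\gamma N_0}+\gamma+2\Lambda\eta N_0\sqrt\Gamma .\tag{13}$$

*Descent.* Let $\mathcal M(\theta)=\min_{\theta'\in\Theta}\big(\mathcal J(\theta')+\Lambda|\theta'-\theta|^2\big)$. The minimized function is strongly convex. Let $\hat\theta_n$ be its minimizer for $\theta=\theta_n$, and put $r_n=|\hat\theta_n-\theta_n|$. Since $\mathcal J(\hat\theta_n)\le\mathcal J(\theta_n)-\Lambda r_n^2$,

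$$\langle\nabla_\theta\mathcal H(\psi_n,\theta_n),\hat\theta_n-\theta_n\rangle\le\mathcal H(\psi_n,\hat\theta_n)-\mathcal H(\psi_n,\theta_n)+\frac\Lambda2r_n^2\le\Delta_n-\frac\Lambda2r_n^2 .$$

Using $\hat\theta_n$ as a competitor in $\mathcal M(\theta_{n+1})$, we get

$$\mathbb E\mathcal M(\theta_{n+1})\le\mathbb E\mathcal M(\theta_n)-\eta\Lambda^2\,\mathbb Er_n^2+2\eta\Lambda\,\mathbb E\Delta_n+\eta^2\Lambda\Gamma .\tag{14}$$

*Choice of parameters.* Set

$$\kappa=\min(L^{-2},\varepsilon),\qquad t_*=\frac{24d}{\varepsilon\kappa^2},\qquad\gamma=\frac1{8t_*\Lambda},\qquad N_0=\Big\lceil\frac{2\rho^2}{\gamma^2}\Big\rceil,\qquad\eta=\frac{t_*}N .$$

Let $N$ be the least multiple of $N_0$ for which $2\Lambda\eta N_0\sqrt\Gamma\le\gamma$ and $\eta\Gamma\le2\gamma$. For $\Gamma=\Lambda^2$, this $N$ has the stated size.

The right side of (13) is then at most $3\gamma$. So the last two terms of (14), summed over $n<N$, total at most $8t_*\Lambda\gamma=1$. Since $\mathcal M\ge0$ and $\mathcal M(\theta_0)\le2d$, the random output index satisfies

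$$\mathbb E\mathcal J(\hat\theta_n)\le\mathbb E\mathcal M(\theta_n)\le3d,\qquad\mathbb Er_n^2\le\frac{3d}{t_*\Lambda^2}.$$

By Markov's inequality, with probability at least $1-\varepsilon$ we have both $\mathcal J(\hat\theta_n)\le R$ and $2\Lambda r_n\le\kappa$. On this event $\hat\theta_n$ is interior to $\Theta$, so $|\nabla\mathcal J(\hat\theta_n)|=2\Lambda r_n\le L^{-2}$. Theorem 2 gives

$$\mathsf W_1(\mu_{\theta_n},\nu)\le125R\tau+\Lambda r_n\le\varepsilon.\qquad\square$$

## 7 Conclusion

Weight decay bounds the average energy of the blocks, and stationarity makes this energy nearly constant along the depth. The last block then cannot hide a large transport residual. With noisy blocks, the same law bounds the generated density on the Laguerre interface. For the architecture (1), this answers the first question of [GF], and for noisy blocks it answers the second as well.

Several restrictions remain. The cost is quadratic, the hidden features are fixed, and our bound on the width is exponential in $d$. We do not know whether Theorem 1 holds at polynomial depth, or whether Theorem 3 holds in polynomial time with backpropagation. Each iteration also still computes a $c$-transform over the whole data set.

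## References

[GF] Anonymous. On the gradient formula for learning generative models with regularized optimal transport costs. Manuscript.

Y. Balaji, M. Sajedi, N. M. Kalibhat, M. Ding, D. Stöger, M. Soltanolkotabi and S. Feizi. Understanding overparameterization in generative adversarial networks. *ICLR*, 2021.

R. Barboni, G. Peyré and F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. *NeurIPS*, 2022.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

Q. Lei, J. D. Lee, A. G. Dimakis and C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.

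T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

Q. Mérigot, F. Santambrogio and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*, 2021.

M. I. Miller, A. Trouvé and L. Younes. Geodesic shooting for computational anatomy. *Journal of Mathematical Imaging and Vision*, 2006.

A. No, T. Yoon, S. Kwon and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. *ICML*, 2021.

H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D*, 2023.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

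M. Sanjabi, J. Ba, M. Razaviyayn and J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. *NeurIPS*, 2018.

F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*, 2019.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
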